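# Which regularizers make planning polynomial?

Claude

*Autonomous unpublished manuscript*

## Abstract

The SmoothCruiser algorithm of Grill et al. estimates a regularized value with $\tilde O(1/\varepsilon^4)$ calls to a generative model whenever the Bellman operator is smooth. With $K$ actions, this bound hides a factor $K^{\Theta(\log K)}$. We determine when that factor can be removed. For every separable regularizer whose bonus is smaller than the reward range, we bound the minimax sample complexity above and below by one explicit integral. At a fixed regularization bias, Shannon entropy admits a planner that is polynomial in $K$ and $1/\varepsilon$. *Every other Tsallis entropy requires $K^{\Omega(\log K)}$ calls* at a polynomially small accuracy. This includes sparsemax and the UCB-like regularizer proposed by Grill et al. For their full class of $L$-smooth operators, the optimal hidden factor is $K^{(1+o(1))\log(KL)/\log(1/\gamma)}$.

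## 1 Introduction

A planner looks ahead by calling a simulator, and it cannot afford to try every action in every state that it meets. It is therefore useful to know which changes to the objective let it *skip* actions. We study this question for regularized Markov decision processes (MDPs) and turn-based zero-sum games with $K$ actions, discount factor $\gamma$ and an arbitrary state space.

Grill et al. (2019) asked why entropy regularization helps, and their answer was smoothness. Their algorithm, SmoothCruiser, has sample complexity $O(\varepsilon^{-\nu})$ for every $\nu>4$ and every $L$-smooth Bellman operator. However, it uses smoothness only at accuracies finer than about $1/(KL)$. Before that point it expands all actions to depth $\Theta(\log(KL))$. Its leading constant is therefore quasi-polynomial in $K$, even for Shannon entropy.

Our main contribution is to show how far this constant can be improved. The answer depends on a quantity $\rho(x)$: the factor by which an advantage of size $x$ can raise the probability of an action. Planning costs roughly

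$$\rho(1)\,\rho(\gamma)\,\rho(\gamma^2)\cdots\rho(\varepsilon)$$

oracle calls. We prove a lower bound of this form for all planners and give a planner that nearly attains it. For Shannon entropy the product is polynomial in $K$. For sparsemax, which is *smoother* at the same bias, it is quasi-polynomial. More generally, a fixed separable regularizer allows polynomial planning only if it behaves like $p\log(1/p)$, up to the power of the logarithm.

**Related work.** Kearns et al. (1999) introduced sparse sampling and proved a lower bound for unregularized planning by hiding a reward in a tree. Our first construction adapts theirs. Beck et al. (2025) obtained bounds polynomial in $1/\varepsilon$ for fixed $K$ by telescoping estimates of increasing accuracy, and Belomestny (2026) combined that method with medians for two actions. We handle random transitions in this way. Dam (2026) lowered the exponent of SmoothCruiser to 3 for entropic and optimal-transport smoothing, with $K$ fixed. Meunier et al. (2025) gave bounds independent of $K$ for Shannon entropy. They need a contraction condition that excludes the temperatures of order $1/\log K$ at which the bias stays bounded.

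General regularizers are studied by Geist et al. (2019), and sparse Tsallis regularization by Lee et al. (2018). Dam et al. (2021) found the latter preferable in tree search with many actions, comparing regularizers at equal temperature. We compare worst cases at equal bias, a normalization also used by Mohammadpour et al. (2024). We know of no earlier lower bound that separates regularizers by their planning cost in $K$.

## 2 Setting and motivation

An environment has $K\ge2$ actions, rewards in $[0,1]$ and a discount factor $\gamma\in(0,1)$. A call to $\mathtt{oracle}(s,a)$, at any state and action, returns an independent reward and next state $(R,Z)$.

### 2.1 Value functions

Given an operator $F:\mathbb R^K\to\mathbb R$, the values satisfy

$$V(s)=F_s(Q_s),\qquad Q_s(a)=\mathbb E[R+\gamma V(Z)].$$

In an MDP, $F_s=F$. In a game, $F_s(Q)=-F(-Q)$ at the states of the minimizing player. The planner knows $\gamma$ and each $F_s$.

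Let $n_F(\varepsilon)$ be the least $n\ge1$ such that some algorithm making at most $n$ oracle calls estimates $V(s)$ within $\varepsilon$, with probability at least $3/4$, in every environment. Taking a median gives confidence $1-\delta$ at an extra factor $O(\log(1/\delta))$. The best constant in a bound with exponent $\nu$ is

$$\Gamma_\nu(F)=\sup_{0<\varepsilon\le1}\varepsilon^\nu\, n_F(\varepsilon).$$

**Separable regularizers.** Let $\phi$ be continuous and strictly concave on $[0,1]$, continuously differentiable on $(0,1]$, and zero at $0$ and $1$. Define

$$F(Q)=\max_\pi\{\pi^\top Q+\Omega(\pi)\},\qquad \Omega(\pi)=\sum_a\phi(\pi_a),$$

where $\pi$ ranges over probability vectors. We call $M=\max\Omega=K\phi(1/K)$ the *bias*, since $\max_aQ_a\le F(Q)\le\max_aQ_a+M$. The regularized and unregularized values differ by at most $M/(1-\gamma)$, which is informative when $M<1$.

The Tsallis entropy of index $q>0$ has $\phi(p)=\lambda(p-p^q)/(q-1)$. The limit $q=1$ is Shannon entropy, and $q=2$ gives sparsemax. Up to an additive constant, $q=1/2$ is the UCB-like regularizer in Appendix E of Grill et al.

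**Useful properties.** Let $\psi(y)=\max_{p\in[0,1]}\{py+\phi(p)\}$, and let $\sigma(y)$ be the maximizer. Then $\sigma=\psi'$ is continuous and nondecreasing, and

$$F(Q)=\min_{u\in\mathbb R}\Big\{u+\sum_a\psi(Q_a-u)\Big\}.\tag{1}$$

This is the optimized certainty equivalent of Ben-Tal and Teboulle (2007). Once $u$ is known, $F$ is a sum over actions, so it can be estimated by sampling.

### 2.2 Using regularization to skip actions

Suppose that we know $Q_s$ to precision $x$ and want to refine it. Two cases show what can happen.

1. **No regularization.** Any one of $K$ nearly tied actions may be the best, so all must be examined again.
2. **Shannon entropy.** Raising entries of $Q_s$ by at most $x$ multiplies each action probability by at most $e^{x/\lambda}$. This is the property behind the exponential mechanism (McSherry and Talwar, 2007). When $x\le\lambda$, a few draws from the old policy can represent the new one.

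For a general regularizer, define the *amplification* and its integral by

$$\rho(x)=\max\Big\{\frac{p'}p:\ \frac1K\le p\le p'\le1,\ \ \phi'(p)-\phi'(p')\le x\Big\},$$

$$J(\varepsilon)=\frac1{\log(1/\gamma)}\int_\varepsilon^1\log\rho(x)\,\frac{dx}x .$$

The function $\rho$ is nondecreasing with values in $[1,K]$. The quantity $e^{J(\varepsilon)}$ is the continuous version of the product in the introduction.

## 3 ActionSieve

Our planner consists of two mutually recursive procedures. Fix a small $\xi>0$ with $\theta=\gamma+3\xi<1$, and a large constant $t$. Set

$$B=\frac2{1-\gamma},\qquad A=\frac4{\theta^2},\qquad T=\Big\lceil\log_2\frac3{\theta\xi}\Big\rceil,$$

$$x_i=B\theta^i,\qquad r_i=\rho(2x_{i-1}),\qquad \Lambda_i=\prod_{k=1}^i(Ar_k),\qquad w(y)=\max\{1,K\sigma(y)\}.$$

The procedure $\mathtt{getQ}_i(s,a)$ estimates $Q_s(a)$ within $x_i$, and $\mathtt{getV}_i(s)$ estimates $V(s)$ within $(1+2\xi)x_i$. Both return $0$ when $i=0$. ActionSieve outputs $\mathtt{getV}_j(s)$ for the least $j$ with $2x_j\le\varepsilon$. Each recursive call below stands for the median of several independent runs, as specified in Appendix B.

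> **Algorithm 1: $\mathtt{getQ}_{j+1}(s,a)$**
> 1. For $(R,Z)\leftarrow\mathtt{oracle}(s,a)$, let $D_0=R$ and $D_i=\gamma\big(\mathtt{getV}_i(Z)-\mathtt{getV}_{i-1}(Z)\big)$.
> 2. For $i=0,\dots,j$, average $\lceil tA^{j-i}\rceil$ independent copies of $D_i$.
> 3. Output the sum of these averages.

### 3.1 Traveling light

The procedure $\mathtt{getV}_j$ gives many random actions a cheap evaluation and discards most of them before each more expensive one. It then reweights the survivors, as in the Russian roulette of classical Monte Carlo simulation. We describe it at a maximizing state. At a minimizing state, negate the outputs of $\mathtt{getQ}$ and the final answer. Let $N=\lceil t\Lambda_j\rceil$.

> **Algorithm 2: $\mathtt{sieve}(u,i,c)$**
> 1. Create $N$ particles, each with an independent uniform action $a$ and with $Y_0=-B$.
> 2. For $k=1,\dots,i$:
>    - For each living particle, set $Y_k=\max\{Y_{k-1},\,\mathtt{getQ}_k(s,a)-x_k\}$.
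>    - Keep it with probability $\min\Big\{1,\dfrac{w(Y_k-u)}{Ar_k\,w(Y_{k-1}-u)}\Big\}$.
>    - If more than $cN/\Lambda_k$ particles remain, stop and output HEAVY.
> 3. Output LIGHT.

> **Algorithm 3: $\mathtt{getV}_j(s)$**
> 1. Set $u^-=u^+=\phi'(1/K)-B$.
> 2. For $i=1,\dots,j$, add $2x_{i-1}$ to $u^+$ and then repeat $T$ times:
>    - Let $u=(u^-+u^+)/2$. If $\mathtt{sieve}(u,i,3)$ is HEAVY, set $u^-=u$. Otherwise set $u^+=u$.
> 3. Run $\mathtt{sieve}(u^+,j,5)$. If it is HEAVY, output $0$.
> 4. Let $\mathcal P_i$ be the particles of this last run for which $Y_i$ was computed. Output $x_j+\min_{u\ge u^+}\widehat G(u)$, where
> $$\widehat G(u)=u+K\psi(-B-u)+\frac1N\sum_{i=1}^j\sum_{\mathcal P_i}\frac{K\Lambda_{i-1}}{w(Y_{i-1}-u^+)}\big[\psi(Y_i-u)-\psi(Y_{i-1}-u)\big].$$

### 3.2 Comparison to SmoothCruiser

SmoothCruiser estimates all $K$ entries of $Q_s$ before it draws an action. ActionSieve evaluates only $O(r_j)$ actions at the finest precision. It also locates the multiplier $u$ in (1) with a constant number of tests per precision. This is needed for a polynomial bound, because an extra factor $\log K$ or $\log(1/\varepsilon)$ at every level would compound to a superpolynomial cost.

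## 4 Theoretical guarantees

Our first theorem gives both bounds. All proofs are in the appendix.

**Theorem 1.** *For all $\gamma,\eta\in(0,1)$ there is a constant $C$ such that, for every $K\ge2$, every separable regularizer with bias $M\le1$ and every $\varepsilon\in(0,1]$,*

$$(1-M-\eta)\,J(\varepsilon)-C\log\frac K\varepsilon\ \le\ \log n_F(\varepsilon)\ \le\ (1+\eta)\,J(\varepsilon)+C\log\frac K\varepsilon .$$

*ActionSieve attains the upper bound in all MDPs and games. The lower bound holds already for deterministic MDPs with known transitions.*

The constant $C$ does not depend on the regularizer, so we obtain an exact criterion for polynomial planning.

**Corollary 1.** *Fix $\gamma$ and $M\in(0,1)$. For each $K$, choose a separable regularizer with bias $M$.*

*(i) The sample complexity is polynomial in $K$ and $1/\varepsilon$ if and only if $J(1/K)=O(\log K)$.*

*(ii) Suppose that these regularizers are multiples of one function $\phi_0$ and that the sample complexity is polynomial. Then there are $0<\alpha\le\beta$ such that, for all small $p$,*
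$$p\log^\alpha(1/p)\le\phi_0(p)\le p\log^\beta(1/p).$$

*(iii) For every $\alpha>0$, the choice $\phi_0'(p)=\log^\alpha(e/p)-\mathrm{const}$ gives polynomial sample complexity.*

Part (ii) rules out every Tsallis entropy with $q\ne1$. For $q\le2$ the Tsallis operators are smooth, so SmoothCruiser applies and $\Gamma_\nu$ is finite for $\nu>4$. The next theorem gives its size.

**Theorem 2.** *Fix $\gamma$, $M\in(0,1)$, $q\in(0,2]$ and $\nu>4$. Let $F$ be the Tsallis operator of index $q$ and bias $M$, and put*
$$S=\frac{|q-1|\,\log^2K}{2\log(1/\gamma)}.$$
*As $K\to\infty$:*

- *if $q=1$, then $\log\Gamma_\nu(F)=O(\log K)$;*
- *if $q>1$, then $\log\Gamma_\nu(F)=(1+o(1))\,S$;*
- *if $q<1$, then $(1-M-o(1))\,S\le\log\Gamma_\nu(F)\le(1+o(1))\,S$.*

*The lower bounds hold for every fixed $\nu\ge0$.*

**Impact of smoothness.** At bias $M$, sparsemax has smoothness constant $O(1/M)$, while Shannon entropy has one of order $(\log K)/M$. Theorem 2 shows that the smoother operator is superpolynomially harder to plan with. Its constant stays quasi-polynomial however large an exponent of $1/\varepsilon$ we accept.

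**Comparison to the unregularized lower bound.** As $\phi\to0$ we get $\rho\equiv K$. Theorem 1 then gives the familiar count $K^{\log(1/\varepsilon)/\log(1/\gamma)}$ of Kearns et al., up to its error terms. For Shannon entropy, $J(0)=\log K\cdot\log(e/M)/\log(1/\gamma)$. This is the same count at $\varepsilon=M/e$. With Shannon entropy, exhaustive search is thus needed only down to the scale of the bias.

## 5 General smooth operators

Following Section 5 of Grill et al., call a differentiable operator $F$ *$L$-smooth* if $\nabla F\succeq0$, $0<\|\nabla F\|_1\le1$, and

$$|F(Q)-F(Q')-(Q-Q')^\top\nabla F(Q')|\le L\|Q-Q'\|_2^2\quad\text{for all }Q,Q'.$$

We also require $|F(0)|\le1$. Let

$$E(\varepsilon)=\frac{\log K\cdot\log\min\{1/\varepsilon,\,KL\}}{\log(1/\gamma)}.$$

**Theorem 3.** *For all $\gamma,\eta\in(0,1)$ there is a constant $C$ such that the following hold for all $K\ge2$ and $L\ge1$.*

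*(i) Every $L$-smooth $F$ satisfies, for all $\varepsilon\in(0,1]$,*
$$\log n_F(\varepsilon)\le(1+\eta)E(\varepsilon)+(4+\eta)\log(1/\varepsilon)+C\log(KL).$$

*(ii) Some convex $L$-smooth $F$ satisfies, for all $\varepsilon\in(0,1]$,*
$$\log n_F(\varepsilon)\ge(1-\eta)E(\varepsilon)-C\log(KL).$$

For each $\nu>4$, the worst constant in the class is therefore

$$\sup_F\Gamma_\nu(F)=K^{(1+o(1))\log(KL)/\log(1/\gamma)}\qquad(K\to\infty).$$

The scale $1/(KL)$ at which SmoothCruiser changes strategy is thus intrinsic to its assumptions. At coarser accuracies, a smooth operator can be essentially as hard as the maximum. The operator in (ii) is sparsemax restricted to a set of policies built from an error-correcting code.

## 6 Conclusion

Smoothness gives a fixed exponent of $1/\varepsilon$. Polynomial dependence on the number of actions requires more: small changes of $Q$ must change the policy by small *factors*. Shannon entropy has this property, and no other Tsallis entropy has it at a fixed bias below one.

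Two gaps remain. The bounds in Theorem 1 differ by the factor $1-M$, so for $q<1$ our leading constants agree only as the bias tends to zero. We have also not optimized the polynomial factors, whose degrees depend on $\gamma$. As it stands, ActionSieve is not a practical algorithm.

## A Preliminaries

In Appendices B to E, $C$ denotes a constant that depends only on $\gamma$ and $\eta$ and may change between occurrences. All our operators are 1-Lipschitz in the supremum norm and have $|F(0)|\le1$. Hence $|V(s)|\le B$ and $|Q_s(a)|\le B$.

To verify (1), note that $\pi^\top Q+\Omega(\pi)\le u+\sum_a\psi(Q_a-u)$ for every $\pi$ and $u$. Since $\sigma(-\phi'(1/K))=1/K$, continuity gives a $u$ with $\sum_a\sigma(Q_a-u)=1$. Equality then holds at $\pi_a=\sigma(Q_a-u)$.

**Fact 1.** *For $x\ge0$ and $y\in\mathbb R$, we have $w(y+x)\le\rho(x)\,w(y)$.*

*Proof.* Put $p=w(y)/K$ and $p'=w(y+x)/K$. We may assume $p<p'$. Then $p'=\sigma(y+x)>0$, so $y+x+\phi'(p')\ge0$. Also $\sigma(y)\le p<1$, so $y+\phi'(p)\le0$. Thus $\phi'(p)-\phi'(p')\le x$. ∎

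Because $\rho$ is nondecreasing, every $\theta\in(0,1)$ and $x>0$ satisfy

$$\int_{\theta x}^{x}\log\rho(y)\frac{dy}y\ \le\ \log\frac1\theta\cdot\log\rho(x)\ \le\ \int_x^{x/\theta}\log\rho(y)\frac{dy}y.\tag{2}$$

## B Sample complexity

We count the calls made by each procedure, specify the medians, and solve the resulting recursion. The counts hold in every execution.

**Calls.** Let $1\le i\le j$. In $\mathtt{getV}_j$, at most $T(j-i+1)+1$ sieves reach round $i$, each with at most $5N/\Lambda_{i-1}$ particles. So $\mathtt{getV}_j$ calls $\mathtt{getQ}_i$ at most $C^{j-i+1}r_i\cdots r_j$ times. The procedure $\mathtt{getQ}_{j+1}$ calls $\mathtt{getV}_i$ at most $C^{j-i+1}$ times, and calls the oracle directly at most $C^{j+1}$ times.

**Medians.** For either procedure, let $n_{ij}$ be this bound on its calls to level $i$. Implement each such call as the median of $O(\log(2^{j-i+4}n_{ij}))$ independent runs. By Hoeffding's inequality, if one run succeeds with probability $3/4$, the median fails with probability at most

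$$2^{-(j-i+4)}/n_{ij}.\tag{3}$$

**Lemma 1.** *For small enough $\xi=\xi(\gamma,\eta)$ and any fixed $t=t(\gamma,\eta)$, the logarithm of the number of oracle calls of ActionSieve is at most $(1+\eta)J(\varepsilon)+C\log(K/\varepsilon)$.*

*Proof.* Let $c^V_j$ and $c^Q_j$ bound the costs of the two procedures, with the convention $c_0^V=1$. Put $\Pi_j=(r_1\cdots r_j)^{1+\xi}$. Since $\log y\le y^\xi/\xi$, there is a constant $C_1\ge1$ such that

$$c^V_j\le\sum_{i=1}^jC_1^{j-i+1}\frac{\Pi_j}{\Pi_{i-1}}\,c^Q_i,\qquad c^Q_{j+1}\le\sum_{i=0}^jC_1^{j-i+1}c^V_i .$$

Induction and a geometric sum give $c^Q_j\le(2C_1)^{2j-1}\Pi_{j-1}$ and $c^V_j\le(2C_1)^{2j}\Pi_j$.

The final level satisfies $j\le C\log(2/\varepsilon)$ and $2x_{j-1}>\varepsilon$. By (2) and $\rho\le K$,

$$\log\Pi_j\le\frac{1+\xi}{\log(1/\theta)}\int_\varepsilon^{2B/\theta}\log\rho(x)\frac{dx}x\le(1+\xi)\frac{\log(1/\gamma)}{\log(1/\theta)}J(\varepsilon)+C\log K .$$

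The coefficient of $J(\varepsilon)$ tends to $1$ as $\xi\to0$. ∎

## C Consistency

Call a subroutine *reliable* if it always meets its stated accuracy and each call is an independent draw from a law determined by its input. We first analyze both procedures with reliable subroutines, and then remove that assumption.

**Lemma 2.** *If $t$ is large enough and its subroutines are reliable, $\mathtt{getQ}_{j+1}$ meets its accuracy with probability at least $7/8$.*

*Proof.* The means of the $D_i$ telescope to $\mathbb E[R+\gamma\,\mathtt{getV}_j(Z)]$, which is within $\gamma(1+2\xi)x_j$ of $Q_s(a)$. Also $|D_i|\le4x_i/\theta$. By the choice of $A$,

$$x_iA^{-(j-i)/2}=2^{-(j-i)}x_j.\tag{4}$$

The expected distance between the output and its mean is therefore at most $8x_j/(\theta\sqrt t)$. For large $t$, Markov's inequality makes this distance at most $\xi x_j$ with probability $7/8$. The total error is then at most $(\gamma+3\xi)x_j=x_{j+1}$. ∎

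**Lemma 3.** *If $t$ is large enough and its subroutines are reliable, $\mathtt{getV}_j$ meets its accuracy with probability at least $7/8$.*

*Proof.* Give each particle its whole sequence $Y_0,\dots,Y_j$ in advance, although the algorithm computes only an initial part. Reliability implies

$$Q_s(a)-2x_i\le Y_i\le Q_s(a),\qquad 0\le Y_i-Y_{i-1}\le2x_{i-1}.\tag{5}$$

Taking expectations over one particle, including its action, define

$$W_i(u)=\mathbb E\,w(Y_i-u),\qquad G_i(u)=u+K\,\mathbb E\,\psi(Y_i-u).$$

The function $G_i$ is convex. Since $w\le1+K\sigma$,

$$G_i'(u)=1-K\,\mathbb E\,\sigma(Y_i-u)\le\min\{1,\ 2-W_i(u)\}.\tag{6}$$

As $i$ grows, $W_i(u)$ does not decrease and $G_i'(u)$ does not increase.

**(1) One sieve.** Every $u$ passed to a sieve is at least $\phi'(1/K)-B$, so $w(Y_0-u)=1$. By Fact 1 and (5), the ratio in Algorithm 2 is at most $1/A$. Consider the sieve without its stopping rule. Given its sequence, a particle survives round $k$ with probability exactly $w(Y_k-u)/\Lambda_k$. The number of survivors is thus binomial with mean $NW_k(u)/\Lambda_k$.

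Chebyshev's inequality and $\Lambda_k\ge4\Lambda_{k-1}$ give the following.

- If $W_i(u)\le2$, then $\mathtt{sieve}(u,i,3)$ is HEAVY with probability at most $\sum_{k\le i}2\Lambda_k/N\le4\Lambda_i/N$.
- If $W_i(u)\ge4$, it is LIGHT with probability at most $\frac{W_i(u)}{(W_i(u)-3)^2}\cdot\frac{\Lambda_i}N\le4\Lambda_i/N$.
- If $W_j(u)\le4$, then $\mathtt{sieve}(u,j,5)$ is HEAVY with probability at most $\sum_{k\le j}4\Lambda_k/N\le8/t$.

We have $\Lambda_i/N\le4^{-(j-i)}/t$. So, except with probability $8T/t$, every HEAVY answer in step 2 of Algorithm 3 implies $W_i(u)>2$, and every LIGHT answer implies $W_i(u)<4$. Assume that this holds.

**(2) The multiplier.** We claim that after stage $i$ of step 2,

$$G_i'(u^-)\le0,\qquad W_i(u^+)\le4,\qquad 0\le u^+-u^-\le\xi x_i.\tag{7}$$

Initially $G_0'(u^-)=0$ and $W_0(u^+)=1$. Suppose that (7) holds for $i-1$. Then $G_i'(u^-)\le0$, and (5) gives $W_i(u^++2x_{i-1})\le W_{i-1}(u^+)\le4$. So the first two conditions hold once $u^+$ has been increased. Each bisection preserves them, by part (1) and (6). The enlarged interval has length at most $3x_i/\theta$, and $T$ bisections reduce this to at most $\xi x_i$. This proves (7).

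By (1) and (5), $V(s)-2x_j\le\inf G_j\le V(s)$. By convexity and (7), the infimum may be restricted to $u\ge u^-$. Since $G_j'\le1$,

$$V(s)-2x_j\le\min_{u\ge u^+}G_j(u)\le V(s)+\xi x_j.\tag{8}$$

**(3) The estimate.** Condition on $u^+$ and consider the last sieve without its stopping rule. For one particle, let $f_i(u)$ be its term in the sum over $\mathcal P_i$, or zero if it is not in $\mathcal P_i$. Given its sequence, the particle belongs to $\mathcal P_i$ with probability $w(Y_{i-1}-u^+)/\Lambda_{i-1}$. Hence $\mathbb E\,\widehat G(u)=G_j(u)$.

The function $f_i$ is continuous, nonnegative and nonincreasing, because $\sigma$ is nonnegative and nondecreasing. By (5),

$$K\big[\psi(Y_i-u^+)-\psi(Y_{i-1}-u^+)\big]\le2x_{i-1}\,w(Y_i-u^+).$$

Using Fact 1 and $W_i(u^+)\le W_j(u^+)\le4$, we obtain

$$\mathbb E f_i(u^+)^2\le4x_{i-1}^2\Lambda_{i-1}\,\mathbb E\,\frac{w(Y_i-u^+)^2}{w(Y_{i-1}-u^+)}\le16x_{i-1}^2\Lambda_{i-1}r_i=4x_i^2\Lambda_i .$$

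Apply Fact 2 of Appendix G for each $i$. With $\Lambda_i/N\le A^{-(j-i)}/t$ and (4), this gives

$$\mathbb E\sup_{u\ge u^+}|\widehat G(u)-G_j(u)|\le\sum_{i=1}^j8x_i\sqrt{\Lambda_i/N}\le\frac{16x_j}{\sqrt t}.$$

If this supremum is at most $\xi x_j$ and the last sieve is LIGHT, then (8) puts the output within $(1+2\xi)x_j$ of $V(s)$. The total failure probability is at most $8(T+1)/t+16/(\xi\sqrt t)$, which is below $1/8$ for large $t$. ∎

**Proof of the upper bound in Theorem 1.** We show by induction that every procedure succeeds with probability at least $3/4$. By (3), each median called at level $i$ has a law within total variation $2^{-(j-i+4)}/n_{ij}$ of that law conditioned on success. The conditioned law defines a reliable subroutine. Coupling the calls one at a time, the real and reliable executions differ with probability at most $\sum_{i\le j}2^{-(j-i+4)}\le1/8$. Lemmas 2 and 3 complete the induction, and Lemma 1 bounds the cost. ∎

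We record two extensions. Let $c_F(\varepsilon)\ge n_F(\varepsilon)$ be the number of calls needed to estimate any one requested $V(s)$ or $Q_s(a)$, with accuracy $\varepsilon$ and probability $3/4$. The upper bound just proved also holds for $c_F$.

Next, let $F$ be any 1-Lipschitz operator with $|F(0)|\le1$. Replace Algorithm 3 by $F_s\big((\mathtt{getQ}_j(s,a))_a\big)$. Lemma 3 is then immediate, and the counts in Appendix B hold with $r_i=K$. Hence

$$\log c_F(\varepsilon)\le(1+\eta)\frac{\log K\,\log(1/\varepsilon)}{\log(1/\gamma)}+C\log\frac K\varepsilon.\tag{9}$$

## D Lower bound

We first find a small set of actions through which an advantage passes almost without loss. We then hide such sets at each level of a tree.

**Lemma 4.** *Let $0<\xi\le1/2$ and $x>0$. There are integers $1\le m\le k\le K$ with $k/m\ge\xi\rho(\xi x)/4$ and the following property. Suppose that $Q$ equals $v$ on $k$ "open" actions and $v-\Delta$ on the others, with $\Delta>0$. Then every set $I$ of $m$ open actions satisfies*

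$$F(Q+x\mathbf 1_I)\ge F(Q)+(1-M/\Delta-2\xi)\,x .$$

*Proof.* Let $p\le p'$ attain $\rho(\xi x)$. If $\xi p'/p\le4$, take $m=k=1$. Otherwise take $k=\lfloor\xi/p\rfloor$ and $m=\lceil1/p'\rceil$. In this case $K\ge k\ge\xi/(2p)>2/p'\ge m$. The bound on $k/m$ holds in both cases.

Let $\pi$ be the maximizer for $Q$, and let $\omega$ be its total mass on the open actions. By symmetry, each open action has mass $\omega/k$. From $v\le F(Q)\le v-(1-\omega)\Delta+M$ we get $\omega\ge1-M/\Delta$. So it suffices to prove a gain of $(\omega-2\xi)x$.

If $m=k=1$ or $\omega\le2\xi$, the policy $\pi$ already achieves this. Otherwise $\omega/k\ge p$. Form $\pi'$ by lowering each open action outside $I$ to mass $p$ and sharing the released mass equally within $I$. Then $\pi'^\top Q=\pi^\top Q$ and $\pi'(I)\ge\omega-kp\ge\omega-\xi$.

Each action of $I$ now has mass between $\omega/k$ and $1/m\le p'$. All open coordinates of $\pi$ and $\pi'$ therefore lie in $[p,p']$, where $\phi'$ varies by at most $\xi x$. At most one unit of mass was moved, so $\Omega(\pi')\ge\Omega(\pi)-\xi x$. Evaluating the objective for $Q+x\mathbf 1_I$ at $\pi'$ proves the claim. ∎

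**Proof of the lower bound in Theorem 1.** We may assume $M\le1-\eta$.

**Parameters.** Put $\mu=M(1-\gamma)/(1-\gamma M)$, so that $1-\mu\ge1-M\ge\eta$. Bernoulli's inequality gives

$$\frac1{\gamma(1-\mu)}=1+\frac{1-\gamma}{\gamma(1-M)}\le\gamma^{-1/(1-M)}.$$

Choose $0<\xi\le\eta/8$ with $1-4\xi/\eta\ge\gamma^\eta$, and now let $\theta=\gamma(1-\mu-4\xi)$. Then $\gamma\eta/2\le\theta\le\gamma$ and $\theta\ge\gamma^{\eta+1/(1-M)}$, so

$$\frac{\log(1/\gamma)}{\log(1/\theta)}\ge1-M-\eta.\tag{10}$$

If $\varepsilon\ge\xi/2$, then $J(\varepsilon)\le C\log K$ and there is nothing to prove. Otherwise let $h\ge0$ be the largest integer with $\xi\theta^h>2\varepsilon$. For $1\le i\le h$, take $(m_i,k_i)$ from Lemma 4 with $x=\gamma\xi\theta^{i-1}$.

**Environments.** There is a tree of height $h$, and there are two absorbing states $\top$ and $\bot$ with rewards $1$ and $0$. A node of height $i\ge1$ has $k_i$ open actions, which pay $1$ and lead to distinct children. Its other actions pay $0$ and lead to $\bot$. At a leaf, every action leads to $\top$. It pays $1$ if the leaf is *marked* and $1-\xi$ otherwise.

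In the null environment no leaf is marked. In the alternative, draw independent uniform subsets $I_i\subseteq\{1,\dots,k_i\}$ of size $m_i$. Mark the leaves whose action sequence lies in $I_h\times\dots\times I_1$.

**Values.** Since $F\ge\max$, every open action has value at least $1/(1-\gamma)-\xi$. The other actions of an inner node have value $\gamma M/(1-\gamma)$. In the null environment, each inner node therefore has the form required by Lemma 4, with

$$\Delta\ge(1-\xi)\frac{1-\gamma M}{1-\gamma},\qquad\text{so that}\qquad \frac M\Delta\le\frac\mu{1-\xi}\le\mu+2\xi .$$

A marked leaf gains $\xi$ over its null value. By induction, Lemma 4 and the monotonicity of $F$, each of its ancestors of height $i$ gains at least $\xi\theta^i$. The two root values thus differ by more than $2\varepsilon$.

**Queries.** Run a planner with budget $n$ on both environments with the same random seed. Both answers are correct with probability at least $1/2$, and in that case they differ. They can differ only if the null run queries a marked leaf. That run is independent of the sets $I_i$, and each leaf is marked with probability $\prod_im_i/k_i$. Therefore

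$$n\ge\frac12\prod_{i=1}^h\frac{k_i}{m_i}.\tag{11}$$

We have $k_i/m_i\ge\frac\xi4\rho(\xi^2\theta^i)$, $h\le C\log(1/\varepsilon)$ and $\xi^2\theta^{h+1}\le\varepsilon$. By (2) and $\rho\le K$,

$$\log n\ge\frac1{\log(1/\theta)}\int_{\xi^2\theta^{h+1}}^{\xi^2\theta}\log\rho(x)\frac{dx}x-C(h+1)\ge\frac{\log(1/\gamma)}{\log(1/\theta)}J(\varepsilon)-C\log\frac K\varepsilon .$$

The bound now follows from (10). ∎

## E Smooth operators

### E.1 Upper bound

The next lemma is the linearization argument of Grill et al., arranged so that any planner can supply the coarse estimates.

**Lemma 5.** *Let $F$ be $L$-smooth with $L\ge1$, and put $P=4BKL$. For all $\varepsilon\in(0,1]$,*
$$c_F(\varepsilon)\le P^C\,\varepsilon^{-4-\eta}\,c_F(P^{-1-\eta}).$$

*Proof.* We may assume $\varepsilon<P^{-1-\eta}$. Put $y=\sqrt{\varepsilon/P}\ge\varepsilon$. Estimate each entry of $Q_s$ within $y$, using medians to reach failure probability $y^2/(4B^2)$, and clip to $[-B,B]$. This costs at most $CK\log(1/\varepsilon)\,c_F(y)$ calls and gives a vector $\widehat Q$ with $\mathbb E\|\widehat Q-Q_s\|_2^2\le2Ky^2$.

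Define $U_0=0$ and

$$U_d(s)=F_s(\widehat Q)-\widehat Q^\top\nabla F_s(\widehat Q)+R+\gamma U_{d-1}(Z).$$

Here an action $a$ is drawn with probabilities $\nabla F_s(\widehat Q)$, and $(R,Z)\leftarrow\mathtt{oracle}(s,a)$. With the remaining probability, the last two terms are omitted.

We have $|U_d|\le(2B+2)/(1-\gamma)$. By smoothness, the largest bias $\beta_d$ of $U_d$ over all states satisfies $\beta_d\le2KLy^2+\gamma\beta_{d-1}$. So $\beta_d\le\varepsilon/4+\gamma^dB$, which is at most $\varepsilon/2$ for some $d\le C\log(1/\varepsilon)$. Averaging $C/\varepsilon^2$ copies of $U_d(s)$ estimates $V(s)$, and averaging copies of $R+\gamma U_d(Z)$ estimates $Q_s(a)$. Thus

$$c_F(\varepsilon)\le CK\varepsilon^{-2}\log^2(1/\varepsilon)\;c_F\big(\sqrt{\varepsilon/P}\big).$$

Write $\varepsilon=1/(Pz)$. This step replaces $z$ by $\sqrt z$ at the price of a factor at most $P^{C}z^{2+\eta/4}$. Repeat it until $z\le P^\eta$. The number $k$ of steps satisfies $2^{k-1}<\log z/(\eta\log P)$, and the total factor is at most $P^{Ck}z^{4+\eta/2}$. Finally, $Ck\le C'+\frac{\eta^2}2\,2^{k-1}$ for a constant $C'$, so $P^{Ck}\le P^{C'}z^{\eta/2}$. ∎

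**Proof of Theorem 3(i).** For $\varepsilon\ge1/(KL)$, use (9). For smaller $\varepsilon$, use Lemma 5 and then (9) at accuracy $P^{-1-\eta}$. This gives the coefficient $(1+\eta)^2$ on $E(\varepsilon)$, and replacing $\eta$ by $\eta/3$ completes the proof. ∎

### E.2 Lower bound

We share a secret bit recursively using a linear code. This is a standard source of bounded indistinguishability (see Bogdanov et al., 2016). The additional step is to recover the bit with a smooth Bellman operator.

**Proof of Theorem 3(ii).** Choose $\xi\in(0,1)$ so that $\theta=\gamma(1-\xi)$ satisfies $\log(1/\gamma)/\log(1/\theta)\ge1-\eta$. Fix a prime $r$ with $r^{\xi/2}\ge8$. Put $\ell=\lfloor K/r\rfloor$ and $d=\lfloor\xi\ell/2\rfloor$. We may assume that $K$ exceeds a constant, since otherwise $E(\varepsilon)\le C\log(KL)$.

**The code.** Draw $g_0,\dots,g_d$ independently and uniformly from $\mathbb F_r^\ell$. Let $\mathcal C_1=\operatorname{span}(g_1,\dots,g_d)$ and $\mathcal C_0=g_0+\mathcal C_1$. The probability that some word of $\mathcal C_0$ has more than $\xi\ell$ zeros is at most $r^d2^\ell r^{-\xi\ell}\le4^{-\ell}$.

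Let $\tau=\lceil c\ell\rceil$. The probability that some $\tau$ columns of the matrix with rows $g_1,\dots,g_d$ are dependent is at most $\binom\ell\tau r^{\tau-d}$. This tends to zero as $\ell\to\infty$ if $c>0$ is a small enough constant. We can therefore fix the vectors so that:

- (a) a word of $\mathcal C_0$ and a word of $\mathcal C_1$ agree in at most $\xi\ell$ positions;
- (b) any $\tau$ symbols of a uniform word from either set are independent and uniform.

**The operator.** Identify $r\ell$ of the actions with pairs $(i,\beta)\in\{1,\dots,\ell\}\times\mathbb F_r$. For a word $z$, let $\pi_z$ be uniform on the $\ell$ actions $(i,z_i)$. Let $\mathcal D$ be the convex hull of $\{\pi_z:z\in\mathcal C_1\}$, and define

$$F(Q)=\max_{\pi\in\mathcal D}\Big\{\pi^\top Q-\frac{\|\pi\|_2^2}{4L}\Big\}+\min_{\pi\in\mathcal D}\frac{\|\pi\|_2^2}{4L}.$$

The penalty is $1/(2L)$-strongly convex. So $F$ is convex, and its gradient is a probability vector that is $2L$-Lipschitz in $Q$. Also $F(0)=0$, so $F$ is $L$-smooth. With $\zeta=1/(4L\ell)$,

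$$\max_{\pi\in\mathcal D}\pi^\top Q-\zeta\le F(Q)\le\max_{\pi\in\mathcal D}\pi^\top Q.\tag{12}$$

**Environments.** Take a tree of height $h$ in which each inner node has one child for each pair $(i,\beta)$. Give the root a label in $\{0,1\}$. Each inner node with label $b$ draws an independent uniform $z\in\mathcal C_b$. Its child $(i,\beta)$ gets label $1$ exactly when $\beta=z_i$.

All actions at a leaf pay its label, and every other reward is zero. Leaves and unused actions lead to an absorbing state, whose value is $0$.

**Values.** By (12) and induction, every node of height $k$ has value at most $\gamma^k$. A node with label $1$ can use its own $\pi_z$, so its value is at least $\gamma^k-\zeta/(1-\gamma)$. At a node with label $0$, (a) shows that every $\pi\in\mathcal D$ puts mass at least $1-\xi$ on children with label $0$. Its value is therefore at most $\gamma^k-\theta^k$.

Take the largest $h\ge0$ with $\theta^h>2\varepsilon+\zeta/(1-\gamma)$. If there is none, then $E(\varepsilon)\le C\log K$ and the claim is trivial. Otherwise an $\varepsilon$-accurate value determines the root label, and

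$$h\ge\frac{\log\min\{1/\varepsilon,KL\}}{\log(1/\theta)}-C.$$

**Queries.** We claim that the labels of any set of fewer than $\tau^h$ leaves have a joint law that does not depend on the root label. This is trivial for $h=0$. For $h\ge1$, fewer than $\tau$ subtrees of the root contain $\tau^{h-1}$ or more of these leaves. By (b), the labels at the tops of those subtrees have the same joint law in both cases. By induction, the chosen leaves of any other subtree have a law that does not depend on its top label. The subtrees are independent given their top labels, which proves the claim.

Fix the seed of a planner that makes fewer than $\tau^h$ calls. Each possible transcript prescribes the labels of fewer than $\tau^h$ leaves, so it has the same probability under both root labels. Such a planner cannot succeed with probability $3/4$ under both. Hence $n_F(\varepsilon)\ge\tau^h$. Since $\log K-C\le\log\tau\le\log K$, the bound follows. ∎

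## F Consequences for specific regularizers

In this appendix, implied constants may also depend on the parameters fixed in each statement.

**Proof of Corollary 1.** Since $\rho$ is nondecreasing, every $x\in(0,1)$ satisfies

$$\log\rho(x)\cdot\log(1/x)\le\log(1/\gamma)\,J(x).\tag{13}$$

(i) Necessity follows from Theorem 1 with $\varepsilon=1/K$ and $\eta=(1-M)/2$. Conversely, if $J(1/K)=O(\log K)$, then (13) gives $\rho(1/K)=O(1)$. So $J(\varepsilon)=O(\log(K/\varepsilon))$ for all $\varepsilon$, and Theorem 1 applies.

(ii) By (i) and (13), there is a constant $x_0>0$ such that $\rho(x_0)<\sqrt K$ for all large $K$. Put

$$b(K)=K\phi_0(1/K),\qquad g(K)=\phi_0'(1/K)-\phi_0'(1).$$

Both functions are positive and increasing for real $K\ge2$, and the regularizer is $M\phi_0/b(K)$. The pairs $(1/K,1/\sqrt K)$ and $(1/\sqrt K,1)$ both violate the constraint that defines $\rho(x_0)$. Hence

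$$g(K)-g(\sqrt K)\ge x_0\,b(K),\qquad g(\sqrt K)\ge x_0\,b(K).$$

Concavity gives $g(K)\le b(K)+|\phi_0'(1)|=O(b(K))$. So $g(K)=\Theta(b(K))$, and there is a constant $c\in(0,1)$ with $c\,g(K)\le g(\sqrt K)\le(1-c)\,g(K)$. Iterating along $K=2^{2^i}$ places $b(K)$ between two positive powers of $\log K$. Monotonicity extends this to all large real $K$, after adjusting the powers. Now take $p=1/K$.

(iii) Here $b(K)=O(\log^\alpha K)$. For $0\le y\le y'\le\log K$, the difference $(1+y')^\alpha-(1+y)^\alpha$ is at least $(y'-y)^\alpha$ when $\alpha\ge1$. It is at least $\alpha(1+\log K)^{\alpha-1}(y'-y)$ when $\alpha<1$. Thus $\log\rho(x)=O(x^{\min\{1,1/\alpha\}}\log K)$, so $J(0)=O(\log K)$ and (i) applies. ∎

**Proof of Theorem 2.**

**Amplification.** For $q=1$ we have $\lambda=M/\log K$ and $\rho(x)=K^{\min\{1,x/M\}}$. Therefore $J(0)=\log K\cdot\log(e/M)/\log(1/\gamma)$.

For $q\ne1$, put $d=|q-1|$. At a fixed ratio $p'/p$, the difference $\phi'(p)-\phi'(p')$ is smallest at $p=1/K$ if $q>1$, and at $p'=1$ if $q<1$. Substituting $M=\lambda(1-K^{1-q})/(q-1)$ gives, in both cases,

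$$\rho(x)=\min\Big\{K,\ \Big(1+\frac{x\,(K^d-1)}{qM}\Big)^{1/d}\Big\}.$$

So $\log\rho(x)=\log K-\frac1d\log\frac1x+O(1)$ on $[K^{-d},1]$, and $\log\rho(x)=O(xK^d)$ below this interval. Both $J(K^{-d})$ and $J(0)$ therefore equal $S+O(\log K)$.

**Upper bounds.** For $q\le2$ we have $-\phi''\ge\lambda q$. Also $M=\lambda\int_1^Ky^{-q}\,dy\le\lambda K$. Hence $F$ is $L$-smooth with $L=O(K)$. For any $\eta<\min\{1,\nu-4\}$, Lemma 5 and the upper bound of Theorem 1 for $c_F$ give

$$\log\Gamma_\nu(F)\le(1+\eta)J(0)+O(\log K).$$

Since $\eta$ can be arbitrarily small, all three upper bounds follow.

**Lower bounds.** For $q<1$, apply Theorem 1 at $\varepsilon=K^{-d}$ with arbitrarily small $\eta$.

For $q>1$, use the tree of Appendix D with all actions open, so that $k_i=K$. Fix a small $\xi>0$. For large $K$ we have $\lambda/d\le2$, so the uniform policy on $m$ actions has bonus at least $M-2m^{-d}$. Take

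$$m=\min\big\{K,\ \lceil(2/(\xi x))^{1/d}\rceil\big\}.$$

Raising $m$ entries of a constant vector by $x$ then raises $F$ by at least $(1-\xi)x$. Use this in place of Lemma 4, with $\theta=\gamma(1-\xi)$ and $x=\gamma\xi\theta^{i-1}$ at height $i$. The root gains at least $\xi\theta^h$, so (11) holds at $\varepsilon=\xi\theta^h/3$.

Choose $h=\lfloor d\log K/\log(1/\theta)\rfloor$, so that $\varepsilon\ge\xi K^{-d}/3$. Then

$$\log n_F(\varepsilon)\ge\sum_{i=1}^h\Big(\log K-\frac id\log\frac1\theta\Big)-O(\log K)=\frac{d\log^2K}{2\log(1/\theta)}-O(\log K).$$

Since $\xi$ is arbitrary, this gives $(1-o(1))S$. In both cases $\nu\log(1/\varepsilon)=O(\log K)$, so the lower bounds pass to $\Gamma_\nu$ for every fixed $\nu$. ∎

## G Auxiliary result

**Fact 2.** *Let $f,f_1,\dots,f_N$ be independent and identically distributed random functions on $[u_0,\infty)$ that are continuous, nonnegative and nonincreasing. Then*

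$$\mathbb E\sup_{u\ge u_0}\Big|\frac1N\sum_{n=1}^Nf_n(u)-\mathbb Ef(u)\Big|\le4\sqrt{\frac{\mathbb Ef(u_0)^2}N}.$$

*Proof.* By symmetrization, the left side is at most $\frac2N\,\mathbb E\sup_u|\sum_ns_nf_n(u)|$, where the $s_n$ are independent random signs. Let $U_n$ be independent and uniform on $[0,1]$. Then $f_n(u)$ is the mean, over $U_n$, of

$$f_n(u_0)\,\mathbf 1\{U_nf_n(u_0)<f_n(u)\}.$$

By Jensen's inequality, replacing $f_n(u)$ with this expression can only increase the bound.

Each indicator equals one on an initial interval of $[u_0,\infty)$. Condition on all $f_n$ and $U_n$, and sort these intervals by decreasing length. The sums over $n$ are then partial sums of the independent centered variables $s_nf_n(u_0)$. Doob's inequality bounds their expected maximum absolute value by $2\big(\sum_nf_n(u_0)^2\big)^{1/2}$. Taking expectations and applying Jensen's inequality again completes the proof. ∎
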